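\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{assumption}{section}

\begin{document}

\title{Degree-Independent Convergence of Collaborative Safety Negotiation on Trees with One Obstacle per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly dynamically coupled agents can agree on a jointly safe action or establish that none exists. Butler, Leung, and Par\'e gave a bound linear in the degree for trees in which a single neighborhood issues safety requests. We give a new synchronous algorithm for trees in which every agent may issue requests and the requests may interfere arbitrarily. It requires compact convex input sets, concave safety conditions, and at most one obstacle per agent, or more generally at most two coupling scalars per link. If the normalized safety margin $\mu$ is nonzero, it returns an exactly safe action or a correct infeasibility verdict in a number of rounds logarithmic in $1/|\mu|$. For a given depth $D$ and margin, neither this number nor the message length depends on the degrees or on the number of agents. For every fixed $r$, a variant needs $D^{1+1/r}$ one-bit communication steps, up to a polylogarithmic factor in $D/|\mu|$. Lower bounds show that the exponent of $D$ cannot go below one and that, for sufficiently long messages, the number of rounds is optimal up to a constant factor.
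\end{abstract}

\section{Introduction}

Control barrier functions turn safety requirements into inequalities on control inputs \cite{ames}. In a formation, the inequality of one agent also involves the inputs of its neighbors. An agent with limited actuation may therefore need help from neighbors who have needs of their own, and the time taken to settle these needs limits the rate at which a safety filter can run.

Butler and Par\'e \cite{bp} introduced a negotiation scheme for this problem and studied its convergence without a rate. Butler, Leung, and Par\'e \cite{blp} adapted it to obstacle avoidance. Their main convergence theorem bounds the number of collaborative rounds by the degree of a root agent. It assumes a tree, one obstacle per requesting agent, weakly non-interfering requests, and that all requests originate in the root's neighborhood. They leave simultaneous requests from several neighborhoods open, and conjecture that the worst-case rate remains a function of the node degrees. Later work \cite{altruistic} enforces collaborative safety with the allocation flow of \cite{tan}, assuming that all local programs stay feasible. The flow of \cite{li} preserves local feasibility but must start from a strictly feasible allocation. Neither bounds the time needed to find a feasible allocation.

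General methods for tree-structured problems also apply. Dynamic programming \cite{bertele} needs one pass in each direction, but its messages describe whole subtrees and can grow with their size. Interior-point methods can be run with short messages \cite{pakazad}, but the standard iteration bound grows as the square root of the total number of inequalities \cite{renegar}. Approximate dynamic programming \cite{halman,hn} compresses messages with a relative error, at a cost polynomial in the inverse accuracy.

Let $D$ be the depth of the tree, let $\mu\neq0$ be the normalized safety margin of Section~\ref{sec:problem}, and let $\bar\mu=\min\{1,|\mu|\}$. For synchronous agents with convex constraints, and counting communication only, we prove the following.
\begin{enumerate}
\item On every tree with at most two coupling scalars per link, which includes every tree with one obstacle per agent, $2+8\log_P(1/\bar\mu)$ rounds suffice. Here $P\geq2$ is any integer, and messages have $O(\sqrt{PD}\log^3(P/\bar\mu))$ bits. No condition is placed on the location or interference of requests (Theorem~\ref{thm:rounds}).
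\item On the same networks, $O_r(D^{1+1/r}\log^{4r+1}(2D/\bar\mu))$ one-bit steps suffice for every integer $r\geq1$ (Theorem~\ref{thm:time}). Cycles and further obstacles are allowed inside clusters, at a cost polynomial in the depth and the cluster size (Corollary~\ref{cor:clusters}).
\item Every protocol needs $D$ steps on some paths. With $b$-bit messages, two agents need $\Omega(L/\log(bL))$ rounds to handle all margins $\mu\geq2^{-L}$ (Theorem~\ref{thm:lower}). In these two measures, no bound in terms of the degrees alone is possible.
\end{enumerate}

Several ingredients are borrowed. Spreading a relative error over the stages of a dynamic program is the approach of \cite{halman,hn}. Our polygons come from a relative-error version of the sandwich algorithm \cite{rote}. Refining coarse models around the current iterate is the idea of scaling methods \cite{hs}. The lower bound on rounds adapts the argument of \cite{akz} for planar linear programs, which uses round elimination \cite{mnsw,sv}. The step we believe to be new is to let each agent choose its own step length, so that the relative error in its message cancels. The disagreement then contracts on all links at once, and errors never add up over branches.

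\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the infinity norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and those in $O_r(\cdot)$ depend only on $r$.

\section{Preliminaries}

Consider $n\geq2$ agents on a connected undirected graph. Agent $i$ has neighbors $\mathcal N_i$, chooses an input $u_i\in\mathcal U_i\subset\mathbb R^{M_i}$, and senses $K_i\geq0$ obstacles, with $K_i\geq1$ for some $i$. At a fixed state, the high-order barrier construction of \cite{blp} gives one inequality per obstacle:
\begin{equation}\label{eq:source}
\tilde c_i(u_i)+\sum_{j\in\mathcal N_i}A_{ij}u_j\geq\mathbf 0,
\qquad A_{ij}\in\mathbb R^{K_i\times M_j}.
\end{equation}
The first term is the agent's own capability, and $A_{ij}u_j$ is the help it receives from agent $j$.

\begin{definition}
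A joint action $u\in\prod_i\mathcal U_i$ is \textbf{safe} if \eqref{eq:source} holds for all $i$. The state is \textbf{terminally infeasible} if no action is safe.
\end{definition}

The relation of \eqref{eq:source} to forward invariance is treated in \cite{bp,blp}. Our subject is the negotiation at a fixed state, and our proofs use no result of those papers.

\section{Problem Formulation}\label{sec:problem}

We first fix the units in which safety is measured.

\begin{assumption}\label{as:convex}
Each $\mathcal U_i$ is nonempty, compact, and convex, and \eqref{eq:source} is written as
\begin{equation}\label{eq:phi}
\Phi_i(u):=c_i(u_i)+\sum_{j\in\mathcal N_i}T_{ij}\,y_{ij}(u_j)\geq\mathbf 0.
\end{equation}
The entries of $c_i$ are continuous and concave, the maps $y_{ij}:\mathcal U_j\to[0,1]^{r_{ij}}$ are affine, and every row of the block matrix $[T_{ij}]_{j\in\mathcal N_i}$ has one-norm at most $1$. Agent $i$ knows $\mathcal U_i$, $c_i$, and $T_{ij},y_{ji}$ for $j\in\mathcal N_i$.
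\end{assumption}

To obtain \eqref{eq:phi}, use known bounds to map either $A_{ij}u_j$ or $u_j$ into a unit cube, and divide each row by a positive constant. Thus one may take $r_{ij}=\min\{K_i,M_j\}$. The capability used in \cite[Algorithm~1]{blp} is affine, hence concave. We call $r_{ij}+r_{ji}$ the \emph{width} of the link $\{i,j\}$.

\begin{assumption}\label{as:tree}
The graph is a rooted tree of depth at most $D$, and every link has width at most $2$. Each agent knows its parent, its depth, and $D$.
\end{assumption}

The width condition holds in each of the following cases:
\begin{itemize}
\item every agent senses at most one obstacle, with inputs of any dimension;
\item inputs are scalar, with any number of obstacles;
\item inputs are planar and no two neighbors both sense obstacles, with any number of obstacles.
\end{itemize}

\begin{definition}
The \textbf{safety margin} is
\[
\mu=\max_{u\in\prod_i\mathcal U_i}\ \min_{i\in[n],\,o\in[K_i]}[\Phi_i(u)]_o ,
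\]
and $\bar\mu=\min\{1,|\mu|\}$.
\end{definition}

The state is terminally infeasible exactly when $\mu<0$. The agents do not know $\mu$. It is measured relative to the total range of help available to an agent. Using the largest range of a single neighbor as the unit would change it by at most a factor of the maximum degree, which would enter our upper bounds only inside logarithms.

Communication is synchronous. In one \emph{step}, each link carries one bit in each direction. A \emph{round} on a tree is a pass from the leaves to the root followed by a pass back, with one message per link in each pass. Local computation is exact and is not counted. For polytopes and affine $c_i$, the local problems below are linear programs. The goal is for each agent to output its part of a safe action, or for all agents to report terminal infeasibility.

\section{Collective Safety Through Agreement}

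We separate what an agent requests from what its neighbor offers, and then ask the two to agree.

\begin{definition}
In an \textbf{agreement problem}, agent $i$ has a possibly empty compact convex set $Z_i$ of \emph{plans}. For each $j\in\mathcal N_i$ it has an affine map $\pi_{ij}$ from $Z_i$ to the unit cube whose dimension is the width of $\{i,j\}$. We call $\pi_{ij}(z_i)$ its \emph{copy} on that link. The \emph{gap} of a selection $z\in\prod_iZ_i$ is
\[
\max_{\{i,j\}}\|\pi_{ij}(z_i)-\pi_{ji}(z_j)\|.
\]
The problem is \emph{solvable} if some selection has gap $0$. A \textbf{$\delta$-test} is a protocol that either returns a selection with gap at most $\delta$ or correctly reports that the problem is unsolvable.
\end{definition}

For $m\in\mathbb R$, define the \emph{level-$m$ problem} as follows. A plan of agent $i$ consists of $u_i\in\mathcal U_i$ and requests $\hat y_{ij}\in[0,1]^{r_{ij}}$ such that
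\[
c_i(u_i)+\sum_{j\in\mathcal N_i}T_{ij}\hat y_{ij}\geq m\mathbf 1 .
\]
On a link with $i<j$, the copy of $i$ is $(\hat y_{ij},y_{ji}(u_i))$ and the copy of $j$ is $(y_{ij}(u_j),\hat y_{ji})$.

\begin{lemma}\label{lem:level}
Under Assumption~\ref{as:convex}, the level-$m$ problem is solvable if and only if $\mu\geq m$. The inputs in a selection with gap at most $\delta$ satisfy $\Phi_i(u)\geq(m-\delta)\mathbf 1$ for all $i$.
\end{lemma}
\begin{proof}
Gap $0$ means $\hat y_{ij}=y_{ij}(u_j)$ for all neighbors, which gives the first claim. If the gap is at most $\delta$, replacing every $\hat y_{ij}$ by $y_{ij}(u_j)$ changes each row by at most $\delta$, by the bound on the row norms.
\end{proof}

\begin{algorithm}
\caption{Safety by Agreement (integer $P\geq2$)}\label{alg:outer}
\begin{algorithmic}[1]
\For{$k=1,2,4,8,\dots$}
\State $\delta\gets P^{-k}$
\State Run a $\delta$-test at level $\delta$. If it gives a selection, \textbf{return} its inputs.
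\State Run a $\delta$-test at level $0$. If it reports unsolvability, \textbf{return} ``terminally infeasible.''
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Under Assumption~\ref{as:convex}, every answer of Algorithm~\ref{alg:outer} is correct. If $\mu\neq0$, it stops with $k\leq\max\{1,2\log_P(1/\bar\mu)\}$.
\end{lemma}
\begin{proof}
Correctness follows from Lemma~\ref{lem:level}. Suppose that $\delta<|\mu|$. If $\mu>0$, the level-$\delta$ problem is solvable, so Line~3 returns. If $\mu<0$, the level-$0$ problem has no selection with gap at most $\delta$, so Line~4 returns. Hence the last $k$ is either $1$ or satisfies $P^{-k/2}\geq|\mu|$.
\end{proof}

When $\mu=0$ the algorithm need not stop. Each iteration that does not return still supplies, in Line~4, an action with $\Phi_i(u)\geq-\delta\mathbf 1$ for all $i$.

\section{Reconciling Requests and Offers}

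We now construct a $\delta$-test under Assumption~\ref{as:tree}. After padding with zeros, all copies lie in $[0,1]^2$.

\subsection{Polygonal Summaries}

Each agent will describe to its parent the set $G$ of copies it can accept. Apart from a tiny additive error, the description may be wrong only along rays from the agent's current copy $x$. In the plane, such a description is short.

\begin{lemma}\label{lem:polygon}
Let $G\subseteq[0,1]^2$ be nonempty, compact, and convex, and let $H(\lambda)=\max_{q\in G}\lambda^\top q$. Let $x\in[0,1]^2$ and $\eta,\varepsilon\in(0,1]$, and put $\xi=\varepsilon/16$ and $L=\log(2/\varepsilon)$. Suppose that a query $\lambda$ with $\|\lambda\|_1=1$ returns a multiple $\beta(\lambda)$ of $\xi/4$ in $[H(\lambda),H(\lambda)+\xi]$.

Then $O(L)$ successive batches of $O(L/\sqrt\eta)$ queries produce a convex polygon $Q\supseteq G$, described by $O(L^3/\sqrt\eta)$ bits, with the following property. For every $p\in Q$ there are $q\in G$ and $\theta\in[1-\eta,1+\eta]$ with
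\begin{equation}\label{eq:radial}
\|p-x-\theta(q-x)\|\leq\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Put $h(\lambda)=H(\lambda)-\lambda^\top x$. Treat separately the four segments $\lambda(t)=(\pm t,\pm(1-t))$, $t\in[0,1]$. On each, $\varphi(t)=h(\lambda(t))$ is convex and $2$-Lipschitz, and $|\varphi|\leq1$. A query gives a value $\tilde\varphi(t)\in[\varphi(t),\varphi(t)+\xi]$.

\emph{Construction.} For an interval $J=[a,b]$ with midpoint $c$, let $\chi$ be the affine function equal to $\tilde\varphi$ at $a$ and $b$, and set
\[
E(J)=\tilde\varphi(a)+\tilde\varphi(b)-2\tilde\varphi(c)+2\xi .
\]
Starting from $[0,1]$, accept $J$ if
\begin{equation}\label{eq:accept}
E(J)\leq\tfrac\eta2\min_J|\chi|+8\xi ,
\end{equation}
and otherwise bisect it. Each generation of intervals is one batch. Let $Q$ be the intersection of all queried halfplanes $\{p:\lambda^\top p\leq\beta(\lambda)\}$. It contains $G$.

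\emph{Accuracy.} On $J$, the function $\psi=\chi-\varphi$ is concave and nonnegative, so $\psi\leq2\psi(c)\leq E(J)$. On an accepted interval this gives $\psi\leq\frac\eta2(|\varphi|+\psi)+\frac\varepsilon2$, and hence $\psi\leq\eta|\varphi|+\varepsilon$. For $p\in Q$ and $t\in J$, a convex combination of the halfplanes at $a$ and $b$ gives $\lambda(t)^\top(p-x)\leq\chi(t)$. The bisection terminates, as shown below, so
\[
\lambda^\top(p-x)\leq h(\lambda)+\eta|h(\lambda)|+\varepsilon\|\lambda\|_1
\quad\text{for all }\lambda .
\]
The right side is the support function of the compact convex set
\[
\{\theta(q-x):q\in G,\ |\theta-1|\leq\eta\}+[-\varepsilon,\varepsilon]^2 .
\]
Thus $p-x$ belongs to this set, which proves \eqref{eq:radial}.

\emph{Size.} Let $\zeta=\sqrt\eta$, and let $\Gamma$ consist of the numbers $\pm\xi(1+\zeta)^l$, $l=0,1,\dots$, that lie in $[-4,4]$. Let $\varphi'$ be the right derivative. For each $\gamma\in\Gamma$, mark the endpoints of the intervals $\{\varphi\leq\gamma\}$ and $\{\varphi'\leq\gamma\}$. There are $O(L/\zeta)$ marks.

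We claim that $J$ is accepted if its length $|J|$ is at most $\xi$ or its interior has no mark. Put $\Delta=\frac12(\varphi(a)+\varphi(b))-\varphi(c)$. Then
\[
E(J)\leq2\Delta+4\xi,\qquad
\Delta\leq\tfrac{|J|}4\,(\sup\varphi'-\inf\varphi'),
\]
with extrema over the interior of $J$. If $|J|\leq\xi$, or if $|\varphi|\leq\xi$ throughout the interior, or if $|\varphi'|\leq\xi$ throughout the interior, then $\Delta\leq2\xi$ and \eqref{eq:accept} holds.

In the remaining unmarked case, each of $\varphi$ and $\varphi'$ has constant sign and varies by a factor of at most $1+\zeta$. Let $v=\min_J|\varphi|$ and $s=\inf|\varphi'|$. Then $s|J|\leq|\varphi(b)-\varphi(a)|\leq\zeta v$, so
\[
\Delta\leq\zeta s|J|/4\leq\eta v/4 .
\]
Since $\min_J|\chi|\geq v-\xi$, condition \eqref{eq:accept} holds again.

There are therefore $O(L)$ generations, each with $O(L/\zeta)$ rejected intervals. Every halfplane takes $O(L)$ bits.
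\end{proof}

\subsection{Compromise with Individual Step Lengths}

A test starts from arbitrary plans $z_i\in Z_i$, whose gap is at most $1$, and repeats Algorithm~\ref{alg:round}. An agent with $Z_i=\emptyset$ raises an alarm in the first round. Round $\tau\geq1$ of the test uses
\begin{equation}\label{eq:param}
\eta=\frac1{8PD},\qquad\varepsilon=\frac{P^{-\tau}}8,\qquad\nu=\frac\varepsilon D .
\end{equation}
On the way down, agent $j$ receives a point $p'$ from its parent. Given its current copy $x_j$, it looks for a copy $q$ and a factor $\theta$ with
\begin{equation}\label{eq:target}
\|p'-x_j-\theta(q-x_j)\|\leq2\varepsilon,\qquad|\theta-1|\leq\eta .
\end{equation}
After division by $\theta$, these conditions are linear inequalities in $(q,1/\theta)$. In particular, the admissible $q$ form a compact convex set.

\begin{algorithm}
\caption{One Round of Compromise}\label{alg:round}
\begin{algorithmic}[1]
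\Statex \emph{Upward pass, at agent $j$:}
\State $Z_j^+\gets\{z\in Z_j:\pi_{jl}(z)\in Q_l\text{ for all children }l\}$.
\State If $Z_j^+=\emptyset$, raise an alarm. Alarms are relayed to the root and back down, and mean ``unsolvable.''
\State If $j$ has parent $i$, send it the polygon $Q_j$ of Lemma~\ref{lem:polygon} for $G_j=\pi_{ji}(Z_j^+)$ and $x_j=\pi_{ji}(z_j)$.
\Statex \emph{Downward pass:}
\State The root $j$ picks $\hat z_j\in Z_j^+$ and sets $\omega_j=1-\frac1{4P}$.
\State Agent $i$ sends each child $j$ the number $\omega_i$ and the point $p'$ obtained by rounding $\pi_{ij}(\hat z_i)$ to multiples of $\varepsilon$.
\State Child $j$ picks $\hat z_j\in Z_j^+$ and $\theta$ such that $q=\pi_{ji}(\hat z_j)$ satisfies \eqref{eq:target}. It sets $\omega_j=\nu\lfloor\theta\omega_i/\nu\rfloor$.
\State Every agent updates $z_j\gets z_j+\omega_j(\hat z_j-z_j)$.
\end{algorithmic}
\end{algorithm}

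\begin{lemma}\label{lem:round}
Let Assumption~\ref{as:tree} hold, and let the gap before round $\tau$ be at most $P^{1-\tau}$. Then Algorithm~\ref{alg:round} either correctly reports unsolvability or produces a selection with gap at most $P^{-\tau}$.
\end{lemma}
\begin{proof}
Let $z^*$ be a selection with gap $0$. Induction from the leaves, using $G_l\subseteq Q_l$, gives $z_j^*\in Z_j^+$ for every $j$. Hence an alarm is always correct.

Suppose there is no alarm. Consider a parent $i$ with child $j$, and put $p=\pi_{ij}(\hat z_i)$. Since $p\in Q_j$ and $\|p-p'\|\leq\varepsilon$, Lemma~\ref{lem:polygon} shows that the choice in Line~6 exists. Any such choice satisfies
\begin{equation}\label{eq:three}
\|p-x_j-\theta(q-x_j)\|\leq3\varepsilon .
\end{equation}

If $\omega_i\in[0,1]$, then $|\omega_j-\omega_i|\leq\eta+\nu\leq2\eta$. By induction on the depth, every step length is within $2\eta D=\frac1{4P}$ of the root's, and so lies in $[1-\frac1{2P},1]$. By convexity, the updated plans belong to their sets $Z_j$.

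Let $x'=\pi_{ij}(z_i)$ be the parent's old copy. The two new copies differ by
\begin{align*}
&x'+\omega_i(p-x')-x_j-\omega_j(q-x_j)\\
&\quad=(1-\omega_i)(x'-x_j)+\omega_i\big[p-x_j-\theta(q-x_j)\big]\\
&\qquad+(\theta\omega_i-\omega_j)(q-x_j).
\end{align*}
By \eqref{eq:param} and \eqref{eq:three}, the norm is at most $\frac12P^{-\tau}+3\varepsilon+\nu\leq P^{-\tau}$.
\end{proof}

\section{Degree-Independent Convergence}

\subsection{Logarithmically Many Rounds}

\begin{theorem}\label{thm:rounds}
Let Assumptions~\ref{as:convex} and \ref{as:tree} hold, let $\mu\neq0$, and let $P\geq2$ be an integer. Algorithms~\ref{alg:outer} and \ref{alg:round} return a safe action if $\mu>0$ and report terminal infeasibility if $\mu<0$. They use at most
\[
2+8\log_P(1/\bar\mu)
\]
rounds, and each message has $O(\sqrt{PD}\,\log^3(P/\bar\mu))$ bits.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round}, $k$ rounds form a $P^{-k}$-test. If $k$ is the last value used in Algorithm~\ref{alg:outer}, there are at most $2(1+2+4+\dots+k)=4k-2$ rounds. Lemma~\ref{lem:outer} gives correctness and the bound on rounds. It also gives $\log(2/\varepsilon)=O(\log(P/\bar\mu))$ in every round. Lemma~\ref{lem:polygon} then bounds the upward messages. A downward message has $O(\log(D/\varepsilon))$ bits, since all step lengths are multiples of $\nu$.
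\end{proof}

For example, on a balanced binary tree each link carries only polylogarithmically many bits in $n/\bar\mu$, even when all agents need help at once.

In the situation analyzed in \cite{blp}, the agents beyond one neighborhood act only as helpers. There, ordinary dynamic programming covers zero margin as well.

\begin{proposition}\label{prop:exact}
Let Assumption~\ref{as:convex} hold on a tree with root $i$. Suppose that $K_j\leq1$ on $\mathcal N_i\cup\{i\}$, that $K_j=0$ elsewhere, and that $r_{jl}=K_j$ for all neighbors $j,l$. Let each $c_j$ be affine and each $\mathcal U_j$ a polytope with at most $V$ vertices. Then, for any $\mu$, one round with $O(V)$ real numbers per message finds a safe action or establishes terminal infeasibility.
\end{proposition}
\begin{proof}
At level $0$, send $Q_j=G_j$ upward. Send $p$ downward without rounding, and choose $\hat z_j$ with copy $p$. This gives either a correct alarm or a selection $\hat z$ with gap $0$.

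Below $\mathcal N_i$, the sets $G_j$ are intervals or points. For $j\in\mathcal N_i$, let $S_j=\{(y_{ij}(u),c_j(u)):u\in\mathcal U_j\}$, a polygon with at most $V$ vertices. Let $b_j$ be the largest total help allowed by the intervals of its children. If $K_j=1$, then $G_j$ is a projection of
\[
\{(s,w,\hat y)\in S_j\times[0,1]:w+T_{ji}\hat y+b_j\geq0\}.
\]
This polytope has dimension at most three and $O(V)$ facets, hence $O(V)$ vertices. If $K_j=0$, then $G_j$ is an interval or a point.
\end{proof}

\subsection{Clusters as Single Agents}

For $P=2$, a direct implementation of Theorem~\ref{thm:rounds} takes $O(D^{3/2}\log^4(2/\bar\mu))$ steps. To lower the exponent, we let groups of agents play the role of one agent.

A \emph{clustering of depth $d$} is a partition into connected clusters such that the links between clusters have width at most $2$ and form a rooted tree on the clusters, of depth at most $d$, where $d\geq1$. The \emph{head} of a cluster is its endpoint of the link to the parent cluster. The root cluster has a designated head.

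\begin{lemma}\label{lem:cluster}
Consider an agreement problem with a clustering of depth $d$. Let $\delta\leq\frac12$ be a power of $\frac12$, and put $L=\log(2/\delta)$ and $\alpha=2^{-12}\delta^2$. A $\delta$-test can be performed in $O(L)$ passes over the cluster tree. In one pass, each cluster
\begin{enumerate}
\item runs $O(L^2)$ successive batches, each of $O(\sqrt d\,L)$ independent $\alpha$-tests on its own subgraph;
\item exchanges $O(\sqrt d\,L^3)$ bits with its parent cluster;
\item broadcasts $O(L+\log d)$ bits among its members.
\end{enumerate}
\end{lemma}
\begin{proof}
We simulate $\log(1/\delta)$ rounds of Algorithm~\ref{alg:round} on the cluster tree, with $P=2$ and $D=d$. A plan of a cluster is a selection of its members with internal gap at most $\delta$. These plans form a convex set. One $\alpha$-test provides an initial plan or a correct alarm.

Fix a cluster and a round. Let $Y(s)$ be the compact convex set of its selections that have internal gap at most $s$ and respect the polygons of its child clusters. Finding a member of $Y(s)$ is itself an agreement problem. Indeed, at one end of each internal link, replace the copy by a new plan variable in the unit cube, constrained to lie within $s$ of that copy. We may also impose any closed convex condition on the head's outer copy. An $\alpha$-test then either shows that no member of $Y(s)$ meets the condition, or finds a member of $Y(s+\alpha)$ that meets it.

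\emph{Upward pass.} First test $Y(0)$, and raise an alarm if it is reported empty. Otherwise we obtain $z^0\in Y(\alpha)$. The root cluster uses $z^0$ as its target $\hat z$. For any other cluster, put $\sigma=\delta/2$, and let $G$ be the set of outer copies of the head over $Y(\sigma)$.

If $z\in Y(\sigma+\alpha)$ and $t=2\alpha/\sigma$, then $(1-t)z+tz^0\in Y(\sigma)$, because $\alpha\leq\sigma/2$. So the outer copy of $z$ is within $t$ of $G$. In every round $\xi=\varepsilon/16\geq\delta/128$, and hence $t=2^{-10}\delta\leq\xi/4$.

Now test $Y(\sigma)$ with the condition $\lambda^\top q\geq\beta$ on the outer copy $q$. A report of unsolvability gives $H(\lambda)<\beta$, and a selection gives $H(\lambda)\geq\beta-\xi/4$. Since $|H(\lambda)|\leq1$, bisection over the multiples of $\xi/4$ answers a query of Lemma~\ref{lem:polygon} with $O(L)$ tests. The head can thus compute and send $Q$ within the stated budget.

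\emph{Downward pass.} The copies admissible in \eqref{eq:target} form a compact convex set, which meets $G$ by Lemma~\ref{lem:polygon}. A test of $Y(\sigma)$ with this condition therefore returns a target $\hat z\in Y(\sigma+\alpha)\subseteq Y(\delta)$ that satisfies \eqref{eq:target} for some $\theta$. The head computes the step length and broadcasts it, and all members use it.

The proof of Lemma~\ref{lem:round} now applies to the links between clusters. A global solution restricts to a member of $Y(0)\subseteq Y(\sigma)$ in every cluster, so alarms are correct. Each target is a plan, respects the child polygons exactly, and satisfies \eqref{eq:target}. After the last round, the gap between clusters is at most $\delta$. The internal gaps stay at most $\delta$ by convexity.
\end{proof}

\subsection{Almost-Linear Time in the Depth}

\begin{theorem}\label{thm:time}
Let Assumptions~\ref{as:convex} and \ref{as:tree} hold and let $\mu\neq0$. For every integer $r\geq1$, a deterministic protocol finds a safe action or establishes terminal infeasibility in
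\[
O_r\big(D^{1+1/r}\log^{4r+1}(2D/\bar\mu)\big)
\]
one-bit steps.
\end{theorem}
\begin{proof}
Fix an integer $d\geq2$. Let $\delta\leq\frac12$ be a power of $\frac12$, and put $\Lambda=\log(2d/\delta)$. We show by induction on $r\geq0$ that, on trees with at most $d^r$ levels and widths at most $2$, any $d$ independent $\delta$-tests can be run together on a fixed schedule of
\begin{equation}\label{eq:schedule}
S_r(\delta)=O_r(d^{r+1}\Lambda^{4r})
\end{equation}
steps. Unused parts of a schedule are filled with dummy data. For $r=0$ there is one agent, and $S_0=0$.

For $r\geq1$, split the levels into $d$ consecutive bands of $d^{r-1}$ levels. The connected components of the bands form a clustering of depth $d$, with their top agents as heads. Apply Lemma~\ref{lem:cluster}, and assign to each cluster the link to its parent. A batch of inner tests splits into $O(\Lambda)$ groups of at most $d$ tests. All clusters in a band work in parallel. Hence the work of one band, for one pass of one outer test, fits in a slot of
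\[
O\big(\Lambda^3S_{r-1}(\alpha)+d\Lambda^3+d^{r-1}\big)
\]
steps.

Different bands use different links. We can therefore pipeline the $d$ outer tests, starting each one slot after the previous one. One pass of all of them takes at most $2d$ slots, and there are $O(\Lambda)$ passes. Thus
\[
S_r(\delta)=O\big(d\Lambda^4S_{r-1}(\alpha)+d^2\Lambda^4+d^r\Lambda\big).
\]
Since $\log(2d/\alpha)=O(\Lambda)$, this proves \eqref{eq:schedule}.

Take $d=\lceil(D+1)^{1/r}\rceil$, and use these tests in Algorithm~\ref{alg:outer} with $P=2$. By Lemma~\ref{lem:outer}, it makes $O(\log(2/\bar\mu))$ tests, all with $\delta\geq\min\{\frac12,\bar\mu^2\}$.
\end{proof}

\subsection{Cycles and Multiple Obstacles}

Lemma~\ref{lem:cluster} places no restriction on the links inside a cluster. It therefore covers densely coupled teams joined in a tree.

\begin{corollary}\label{cor:clusters}
Let Assumption~\ref{as:convex} hold on a connected graph, and let $\mu\neq0$. Suppose the agents know a clustering of depth $D$ in which every cluster has at most $W$ agents and internal links of total width at most $W$. Then a safe action or terminal infeasibility can be determined in
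\[
D^{3/2}\big(2W\log(2/\bar\mu)\big)^{O(1)}
\]
steps.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:outer} and \ref{lem:cluster}, it suffices to perform an $\alpha$-test inside a cluster in a number of steps polynomial in $W$ and $\log(1/\alpha)$. First check that all plan sets are nonempty. This completes the test if the total width is $0$.

Otherwise, let $C$ be the set of vectors, with one block per internal link, for which every agent has a plan whose internal copies are within $\alpha/4$ of the corresponding blocks. This set is compact and convex, has dimension at most $W$, and has coordinates in $[-1,2]$. If the problem is solvable, it contains a cube of side $\alpha/2$.

Given a weak separation oracle, the central-cut ellipsoid method \cite[Theorem~3.2.1]{gls} either finds a point within Euclidean distance $\gamma$ of $C$ or certifies that $C$ has volume at most $\gamma$. Its number of queries and its precision are polynomial in $W$ and $\log(1/\gamma)$. The head runs it with $\gamma=(\alpha/4)^W$. It broadcasts each query, and either all agents accept it or one rejecting agent returns a rounded separating vector. A volume certificate proves unsolvability. A point within $\gamma$ of $C$ lets every agent choose copies within $\alpha/2$ of it, which gives gap at most $\alpha$.
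\end{proof}

\section{Limits on the Convergence Rate}

The next bounds hold even for randomized protocols that are promised a safe action exists.

\begin{theorem}\label{thm:lower}
The following hold for instances that satisfy Assumptions~\ref{as:convex} and \ref{as:tree}, with polytopic input sets, affine $c_i$, and at most one obstacle per agent.
\begin{enumerate}
\item For every $D\geq1$, there are two instances on a path of depth $D$ with $\mu\geq1/(3D)$ such that any protocol using fewer than $D$ steps fails on one of them with probability at least $\frac12$. This remains true if a step may carry messages of any length.
\item Let $T,b\geq1$. Any two-agent protocol that exchanges $T$ messages of $b$ bits, in a fixed order, fails with probability more than $\frac14$ on some instance with
\[
\mu\geq\tfrac1{96}(36bT^2)^{-3T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1.} Take the path $0,1,\dots,2D$ with root $D$. For $\beta\in\{0,1\}$, let $\mathcal U_0=\mathcal U_{2D}=\{\beta\}$, and let all other input sets be $[0,1]$. Set
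\[
\Phi_i(u)=u_{i-1}-u_i+\tfrac1{3D},\qquad i\in[2D].
\]
The constant action $\beta$ shows that $\mu\geq1/(3D)$. Summing the conditions over each half of the path shows that a safe action has $|u_D-\beta|\leq\frac13$. After fewer than $D$ steps, the distribution of the root's output does not depend on $\beta$.

\textbf{Part 2.} Put $N=6bT^2$ and $\kappa=(6N)^{-3}$. Let $\mathcal F$ be the class of convex, piecewise linear, $1$-Lipschitz functions on $\mathbb R$ whose value at $0$ lies in $[-1,1]$. For $t=0,\dots,T$, we define a \emph{stage-$t$ game}. The two players receive independent random functions from $\mathcal F$ whose sum vanishes at some point of $[-1,1]$. They communicate according to the last $t$ messages of the given order. They win if each outputs a point at which the sum is less than $\kappa^t$. Let $w_t$ be the best winning probability.

\emph{The games.} At stage $0$, the functions are $0$ and $|s-\beta|$, with $\beta$ uniform in $\{-1,1\}$. The holder of the zero function knows nothing about $\beta$, so $w_0\leq\frac12$.

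At stage $t\geq1$, call the sender of the first message the speaker and the other player the listener. Draw $f_1,\dots,f_N$ from the speaker's stage-$(t-1)$ distribution, $g$ from the listener's, and $J$ uniformly from $[N]$, all independently. For $j\in[N]$, put
\begin{gather*}
a_j=\frac j{2N},\qquad\ell_j(s)=a_js-\frac{a_j^2}2,\\
\rho_j(s)=8N(s-a_j).
\end{gather*}
The speaker and the listener receive, respectively,
\begin{align*}
F(s)&=\max_{j\in[N]}\{\ell_j(s)+\kappa f_j(\rho_j(s))\},\\
G(s)&=-\ell_J(s)+\kappa g(\rho_J(s)).
\end{align*}
These functions are independent. They lie in $\mathcal F$, since $\frac12+8N\kappa\leq1$ and $\frac18+(1+4N)\kappa\leq1$. Moreover,
\begin{equation}\label{eq:nest}
(F+G)(s)\geq\kappa\,(f_J+g)(\rho_J(s)).
\end{equation}

Choose $s$ such that $\rho_J(s)\in[-1,1]$ is a zero of $f_J+g$. Then $|s-a_J|\leq1/(8N)$ and $s\in[0,\frac58]$. For $j\neq J$,
\[
\ell_J(s)-\ell_j(s)=\frac{(s-a_j)^2-(s-a_J)^2}2\geq\frac1{16N^2}.
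\]
For every $j$ we also have $\kappa|f_j(\rho_j(s))|\leq6N\kappa=1/(36N^2)$. So the index $J$ attains the maximum in $F(s)$, and $(F+G)(s)=0$, as required.

\emph{Eliminating a message.} Take an optimal stage-$t$ protocol. By fixing its coins, we may assume it is deterministic. Its first message $M$ is a function of $f_1,\dots,f_N$. By independence, the mutual informations satisfy $\sum_jI(f_j;M)\leq b\ln2$, so $I(f_J;J,M)\leq b\ln2/N$. By Pinsker's inequality, the law of $(f_J,J,M)$ is within total variation distance
\[
e=\sqrt{b\ln2/(2N)}
\]
of the law with the same marginals in which $f_J$ is independent of $(J,M)$.

Players holding stage-$(t-1)$ inputs $f,g$ can now act as follows. They sample $(J,M)$ with shared coins. The speaker sets $f_J=f$ and privately samples the other $f_j$ conditionally on $(f_J,J,M)$, choosing arbitrarily if this event has probability zero. They run the remaining $t-1$ messages and apply $\rho_J$ to their outputs. The simulated data are within total variation distance $e$ of the stage-$t$ data. By \eqref{eq:nest}, a win at stage $t$ gives a win at stage $t-1$. Hence $w_{t-1}\geq w_t-e$, and
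\[
w_T\leq\tfrac12+Te=\tfrac12+\sqrt{\ln2/12}<\tfrac34 .
\]

\emph{The safety instance.} Given stage-$T$ functions $f,g$ of agents $1$ and $2$, put $\gamma=\kappa^T/2$ and
\begin{align*}
\mathcal U_1&=\{(s,v):|s|\leq2,\ -6\leq v\leq-s-f(s)\},\\
\mathcal U_2&=\{(s',v'):|s'|\leq2,\ -6\leq v'\leq s'-g(s')\},\\
\Phi_1&=(v+v'+\gamma)/12,\qquad\Phi_2=(s-s')/12 .
\end{align*}
Assumption~\ref{as:convex} holds with $y_{12}=(v'+6)/12$, $y_{21}=(s+6)/12$, and $T_{12}=T_{21}=1$. Let $s'\in[-1,1]$ be a zero of $f+g$, let $s=s'+\gamma/4$, and take $v,v'$ maximal. This action shows that $\mu\geq\gamma/48=\kappa^T/96$, which is the stated margin.

Any safe action has $s\geq s'$ and $f(s)+g(s')+s-s'\leq\gamma$. As $f$ and $g$ are $1$-Lipschitz, $f+g$ is then at most $\gamma<\kappa^T$ at both $s$ and $s'$. A safe action therefore wins the stage-$T$ game, so the protocol finds one with average probability less than $\frac34$.
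\end{proof}

Two agents exchange two messages per round. By Part~2, success with probability $\frac34$ for all $\mu\geq2^{-L}$, where $L\geq14$, requires $\Omega(L/\log(bL))$ rounds. If $P\geq DL$, then on such instances the protocol of Theorem~\ref{thm:rounds} has $b\leq P^{O(1)}$ and uses $O(1+L/\log P)$ rounds. For that message length, its number of rounds is optimal up to a constant factor. Part~1 shows that the exponent of $D$ in Theorem~\ref{thm:time} cannot be less than one.

Both constructions have degree at most two. They exclude a rate depending only on the degrees, of the kind conjectured in \cite{blp}, when time is counted in neighbor exchanges or in rounds with messages of bounded length. They do not address the outer loop counter of \cite[Algorithm~1]{blp}, since one iteration of that loop may contain several real-valued exchanges.

\section{Conclusion}

On trees with convex constraints, at most two coupling scalars per link, and nonzero margin, the communication needed for collaborative safety is governed by the depth and the normalized margin. All agents may request help at once, and their requests may conflict. The number of rounds is logarithmic in the inverse margin, and the total time is almost linear in the depth. We do not know whether comparable degree-independent bounds hold for wider links, such as those between planar agents that each sense several obstacles. The obstruction in our argument is Lemma~\ref{lem:polygon}, whose proof is specific to the plane.

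\end{document}
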